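\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\Fb}{\bar F}
\allowdisplaybreaks

\begin{document}
\title{Buffer Sizing for Statistical AoI Guarantees in Multi-Hop FCFS Systems with Periodic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical guarantees on the Age of Information (AoI) in multi-hop first-come-first-serve (FCFS) networks are usually derived for infinite buffers, whereas real relays drop packets that find the buffer full. We determine how large the buffers must be. We consider a periodic source and $N$ independent links in tandem, each with i.i.d.\ service times, with $B_k\ge1$ waiting places at hop $k$. We prove that the AoI violation probability is at most a constant times its infinite-buffer value, uniformly over all service distributions, sampling rates and age limits, if and only if $B_k\ge k$ for every $k$. The constant is at most $N+1$ for new-better-than-used service, and the condition remains necessary when each system uses its own optimal rate. For fixed phase-type service distributions and every buffer vector, we then find the minimum violation probability as the age limit $d$ grows, up to powers of $\ln d$. For identical links, the unique smallest allocation that matches infinite buffers in this sense is $1,2,2,3,3,3,\ldots$. It uses $\Theta(N^{3/2})$ places, whereas equal buffers need $N^2$. With identical exponential links, unit buffers lose a factor $d^{N-1+o(1)}$, and enlarging one buffer can increase the minimum violation probability by an unbounded factor.
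\end{abstract}

\section{Introduction}
In a networked control system, samples of a process cross several links before they reach an actuator. Their freshness is measured by the Age of Information (AoI), the time since the newest delivered sample was generated~\cite{Kaul}. For safety-critical applications the relevant quantity is the \emph{AoI violation probability}, the probability that AoI exceeds an age limit $d$.

Champati, Al-Zubaidy and Gross~\cite{CAG} bounded this probability for a periodic source feeding a tandem of first-come-first-serve (FCFS) queues with infinite buffers, and used the bounds to select the sampling rate. Their simulations also showed an effect that the bounds do not cover. On one hop, an FCFS queue with a unit buffer was about as good as one with an infinite buffer. On two hops it was much worse, and they suggested that further hops may widen the gap. This runs against the single-hop experience that small buffers keep information fresh~\cite{Costa}. Since every real buffer is finite, it raises a basic design question: \emph{how much buffer does each hop need for an infinite-buffer AoI guarantee to remain valid?}

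The answer depends on the position of the hop. Suppose that a packet is slow on the first $k$ links. Its successors catch up with it and fill the $B_k$ waiting places of hop $k$, and the later ones are dropped. Fresher information may then have to start again from the source, so that the first $k$ service times are paid twice. In return, the last waiting packet is at least $B_k$ sampling periods younger than the slow one. An infinite-buffer network can also pay these $k$ service times twice, through one wait at each hop, and it gains $k$ periods in return. This suggests the threshold $B_k=k$. We prove that it is the exact distribution-free threshold, and that a much smaller one applies to fixed phase-type distributions.

Our contributions, for independent links with i.i.d.\ service times and finite buffers $B_k\ge1$, are the following.
\begin{itemize}
\item For arbitrary heterogeneous service distributions, we bound the finite-buffer violation probability by infinite-buffer ones at age limits shifted by $B_k-k$ periods (Theorem~\ref{thm:transfer}). Any infinite-buffer bound thereby yields a finite-buffer bound.
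\item We show that finite buffers cost at most a distribution-free constant factor if and only if $B_k\ge k$ for all $k$, with or without optimization of the rate (Theorem~\ref{thm:iff}).
\item For phase-type service and every buffer vector, we determine the minimum violation probability for large $d$ up to logarithmic factors, together with a sampling period that attains it (Theorem~\ref{thm:ph}).
\item For identical phase-type links, we solve the resulting allocation problem. Hop $k$ should have about $\sqrt{2k}$ places (Corollary~\ref{cor:stair}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} develops the comparison tools. Sections~\ref{sec:general} and~\ref{sec:ph} treat general and phase-type service, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
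For a single hop, small buffers and packet replacement were analyzed in~\cite{Costa}, and AoI distributions were obtained in~\cite{Inoue,CAG2}. The recent work~\cite{GGC} treats the G/G/1/C queue and compares capacities at large age limits. Decay rates of peak-age violation probabilities for periodic sources sharing one server appear in~\cite{Lin}.

For multi-hop FCFS networks, tail bounds were derived in~\cite{CAG}, which is the closest work to ours. We use its model, its tagged packet and its Chernoff bound. The authors in~\cite{Bedewy} proved optimality properties of last-generated-first-served (LGFS) policies, which require a relay to reorder or replace stored packets. Lines of preemptive memoryless servers were solved in~\cite{Yates}. The multi-hop results that we know for non-preemptive nodes that drop arrivals concern mean values under memoryless service: the average AoI of short tandems~\cite{Kam} and a recursion for the mean peak AoI of bufferless tandems~\cite{Sinha}. An upper bound on average AoI in finite-buffer Jackson networks is given in~\cite{Doncel}, and the throughput of long loss networks is studied in~\cite{MS}. We are not aware of an earlier buffer-sizing theorem for the tail of AoI in a multi-hop network.

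Our proofs use the path formula for tandem queues~\cite{GW}. Lemma~\ref{lem:insert} is a comparison in the spirit of Slepian's inequality~\cite{Slepian}, but holds for arbitrary distributions. Lemma~\ref{lem:many} uses a standard decoupling argument for maxima~\cite{KW} and the extremality of comonotone sums~\cite{MN}.

\section{System Model and Problem Statement}\label{sec:model}
A source generates packet $n\in\{0,1,\ldots\}$ at time $nT$, so that the sampling rate is $1/T$. Packets cross nodes $1,\ldots,N$, which are initially empty and serve in FCFS order without preemption. The service times $X_k^n>0$ are independent. At node $k$ they have tail $\Fb_k(x)=\P\{X_k^n>x\}$ and moment generating function $M_k(s)$, which may be infinite. A primed variable $X_k'$ is a copy of $X_k^n$ independent of everything else, and $S\triangleq X_1'+\cdots+X_N'$.

Besides its server, node $k$ has $B_k\in\{1,2,\ldots\}$ waiting places. A packet that finds $B_k+1$ packets at the node is dropped. A departure is processed before a simultaneous arrival. We write $B=(B_1,\ldots,B_N)$ and
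\[
K_j\triangleq\sum_{i=1}^j(B_i+1).
\]

The AoI $\Delta(t)$ is $t$ minus the generation time of the newest packet that has left node $N$ by time $t$, and is infinite before the first delivery. Its distribution depends on the position of $t$ within a period, so we define the violation probability as a time average:
\begin{align*}
V_B(d,T)&\triangleq\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\P\{\Delta(t)>d\}\,dt,\\
V_B^*(d)&\triangleq\inf_{T>0}V_B(d,T).
\end{align*}
The subscript $\infty$ refers to the network in which all buffers are infinite. Our problem is to find the vectors $B$ for which $V_B$ and $V_B^*$ are not much larger than $V_\infty$ and $V_\infty^*$. No stability assumption is made.

We write $Y\lst Z$ if $\P\{Y>x\}\le\P\{Z>x\}$ for all $x$. A distribution is \emph{new-better-than-used} (NBU) if $\Fb(x+y)\le\Fb(x)\Fb(y)$ for $x,y\ge0$. The geometric, exponential and Erlang distributions are NBU.

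\section{AoI Violation Probability Analysis}\label{sec:analysis}
Given $t\ge d$, we tag packet $n=\lceil(t-d)/T\rceil$, as in~\cite{CAG}. Packets with index below $n$ are \emph{old}, and the others are \emph{new}. Then $\Delta(t)>d$ if and only if no new packet is delivered by time $t$. As $t$ runs over a period, $t-nT$ runs uniformly over $(d-T,d]$.

\subsection{Infinite Buffers}
Let $D_k(n)$ be the departure time of packet $n$ from node $k$ with infinite buffers, and let $D_0(n)=nT$. The recursion
\begin{equation}\label{eq:rec}
D_k(n)=\max\{D_{k-1}(n),D_k(n-1)\}+X_k^n
\end{equation}
has the solution
\begin{equation}\label{eq:path}
D_N(n)=\max_{0\le n_0\le\cdots\le n_N=n}\Big\{n_0T+\sum_{k=1}^N\sum_{i=n_{k-1}}^{n_k}X_k^i\Big\}.
\end{equation}
Counting indices backwards from $n$ shows that the delays $L_n\triangleq D_N(n)-nT$ increase in distribution to a limit $L\in(0,\infty]$. Hence
\begin{equation}\label{eq:Vinf}
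V_\infty(d,T)=\P\{L+U>d\},
\end{equation}
where $U$ is independent and uniform on $(0,T)$. We use this formula for all real $d$.

Put $v_k=n_k-n_{k-1}$ and $|v|=\sum_kv_k$. The union and Chernoff bounds, applied as in~\cite{CAG}, give
\begin{align}
\P\{L>x\}&\le\sum_{v\in\mathbb Z_+^N}\P\Big\{\sum_{k=1}^N\sum_{i=0}^{v_k}X_k^i>x+|v|T\Big\}\label{eq:union}\\
&\le e^{-sx}\prod_{k=1}^N\frac{M_k(s)}{1-M_k(s)e^{-sT}}\label{eq:chernoff}
\end{align}
for every $s>0$ with $\max_kM_k(s)<e^{sT}$.

\subsection{Two Insertion Inequalities}
By~\eqref{eq:rec}, an extra service time at the last node can be exchanged for one period. The next lemma shows that this is true at every node. For $0\le b\le n$, define
\[
W_n(b)\triangleq\max_{b=n_j\le\cdots\le n_N=n}\ \sum_{k=j+1}^N\sum_{i=n_{k-1}}^{n_k}X_k^i.
\]
If $j=N$, this is $0$ for $b=n$ and $-\infty$ otherwise.

\begin{lemma}\label{lem:insert}
For every node $j$, we have $L+X_j'\lst L+T$.
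\end{lemma}
\begin{proof}
We show that $D_N(n)+X_j'\lst D_N(n+1)$; the lemma follows as $n\to\infty$. For $0\le a\le b\le n$, let
\[
H(a,b)=D_{j-1}(a)+\sum_{i=a}^bX_j^i+W_n(b),
\]
so that $D_N(n)=\max_{a\le b}H(a,b)$. For $0\le l\le n+1$, define
\[
Z_l=\max_{a\le b}\{H(a,b)+\xi_b^l\},\qquad
\xi_b^l=\begin{cases}X_j^{b+1},&b<l,\\X_j',&b\ge l.\end{cases}
\]
Then $Z_0=D_N(n)+X_j'$. The vectors $(W_n(b))_b$ and $(W_{n+1}(b+1))_b$ have the same law and are independent of the service times at nodes $1,\ldots,j$. Replacing the first by the second turns $Z_{n+1}$ into a maximum over some of the paths that define $D_N(n+1)$. Thus $Z_{n+1}\lst D_N(n+1)$.

It remains to prove $Z_l\lst Z_{l+1}$. Condition on all variables except the i.i.d.\ pair $p=X_j^{l+1}$ and $q=X_j'$. Divide the pairs $(a,b)$ into four classes: $b<l$; $b=l$; $a\le l+1\le b$; and $a>l+1$. For constants $z_1,\ldots,z_4\in[-\infty,\infty)$, we obtain
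\begin{align*}
Z_l&=\max\{z_1,\ z_2+q,\ z_3+p+q,\ z_4+q\},\\
Z_{l+1}&=\max\{z_1,\ z_2+p,\ z_3+p+q,\ z_4+q\}.
\end{align*}
Fix $x$. Let $f(y)=\mathbf 1\{z_2+y\le x\}$ and $g(y)=\mathbf 1\{z_4+y\le x\}$, and let $I$ be the indicator of $\max\{z_1,z_3+p+q\}\le x$. Since $I$ is symmetric in $p$ and $q$,
\begin{align*}
&\P\{Z_l\le x\}-\P\{Z_{l+1}\le x\}=\E[I\,(f(q)-f(p))\,g(q)]\\
&\qquad=\tfrac12\E[I\,(f(q)-f(p))(g(q)-g(p))].
\end{align*}
This is non-negative because $f$ and $g$ are both non-increasing.
\end{proof}

Without the NBU property, a service found in progress may be much longer than a typical one. We handle this with a second inequality.

\begin{lemma}\label{lem:many}
For every $j<N$ and every real $x$,
\[
\E\Big[\min\Big\{1,\sum_{i\ge1}\Fb_j(x-L+iT)\Big\}\Big]\le2\,\P\{L>x\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

\subsection{Finite Buffers}
We attach the service times $X_k^i$, $i<n$, to the old packets. New packets draw theirs from a separate i.i.d.\ sequence at each node, in order of service. This does not change the law of the system. New packets never affect old ones.

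Let $u_k$ be the supremum of the times at which node $k$ holds $B_k+1$ old packets, with $u_k=-\infty$ if there are none. Let $\mathcal E_k$ be the event that a new packet arrives at node $k$ before $u_k$. On $\mathcal E_k$, let $u_k+G_k$ be the time of the first arrival at node $k$ at or after $u_k$. Define
\[
p_k\triangleq\P\{\mathcal E_k,\ u_k+G_k+X_k'+\cdots+X_N'>t\}.
\]

\begin{lemma}\label{lem:drop}
On $\mathcal E_k$ we have $u_k\le D_k(n-1-B_k)$. Moreover,
\begin{align}
\P\{\Delta(t)>d\}&\le\P\{L>t-nT\}+\sum_{k=1}^Np_k,\label{eq:decomp}\\
V_B(d,T)&\ge\P\{S+U>d\}.\label{eq:base}
\end{align}
\end{lemma}
\begin{proof}
By induction using~\eqref{eq:rec}, an old packet $i$ that is served at node $k$ leaves it by time $D_k(i)$. The packet that leaves at $u_k$ has $B_k$ old packets behind it, so its index is at most $n-1-B_k$. This proves the first claim.

Let $Y_k$ and $R_k$ be the service time and the departure time of the first new packet served at node $k$, and let $R_0=nT$. The first new arrival at node $k$ occurs at $R_{k-1}$, and no old packet arrives later. It is therefore dropped exactly on $\mathcal E_k$, and in that case the first admitted new packet arrives at $u_k+G_k$. Put $Q_k=u_k+G_k$ on $\mathcal E_k$, and $Q_k=-\infty$ otherwise. Then
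\[
R_k\le\max\{R_{k-1},\,D_k(n-1),\,Q_k\}+Y_k.
\]
Taking $X_k^n=Y_k$ in the infinite-buffer network and iterating gives
\[
R_N\le\max\Big\{D_N(n),\ \max_k\,(Q_k+Y_k+\cdots+Y_N)\Big\}.
\]
The variable $Q_k$ depends only on old service times and on new service times at nodes before $k$. It is thus independent of $Y_k,\ldots,Y_N$, and~\eqref{eq:decomp} follows. Finally, $R_N\ge nT+\sum_kY_k$ gives~\eqref{eq:base}.
\end{proof}

We also need the structure of $G_k$. Condition on the old service times, which fixes $u_k$, and on the history of nodes $1,\ldots,k-1$ up to $u_k$. This history determines $\mathcal E_k$, and on $\mathcal E_k$ these nodes contain only new packets. Let $J$ be the last of them that is busy at $u_k$, and let $\rho_J$ be its residual service time. If none is busy, or if $G_k=0$, put $J=0$ and $\rho_0=T$. The packet in service at node $J$, or the next sample if all these nodes are idle, reaches node $k$ without waiting. Hence, conditionally,
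\begin{equation}\label{eq:gap}
G_k\lst\rho_J+X_{J+1}'+\cdots+X_{k-1}'.
\end{equation}

\section{General Service Distributions}\label{sec:general}
\subsection{From Infinite to Finite Buffers}
\begin{theorem}\label{thm:transfer}
For arbitrary service distributions and all $B$, $d$ and $T$,
\[
V_B(d,T)\le V_\infty(d,T)+\sum_{k=1}^N\gamma_k\,V_\infty\big(d+(B_k-k)T,\,T\big),
\]
where $\gamma_k=1+\sum_{j<k}(K_j+2)$. If the service distributions at nodes $1,\ldots,k-1$ are NBU, then $\gamma_k$ may be replaced by $1$.
\end{theorem}
\begin{proof}
Fix $t$ and $k$, and put $h=n-1-B_k$ and $z=t-nT+(B_k-k)T$. By~\eqref{eq:Vinf} and~\eqref{eq:decomp}, it suffices to prove $p_k\le\gamma_k\P\{L>z\}$. We may assume $h\ge0$, as otherwise $p_k=0$.

We have $D_k(h)+X_{k+1}'+\cdots+X_N'\lst D_N(h)\lst hT+L$. Applying Lemma~\ref{lem:insert} at nodes $j+1,\ldots,k$ gives, for $0\le j<k$,
\begin{align}
D_k(h)+\sum_{i=j+1}^NX_i'&\lst L+(h+k-j)T\nonumber\\
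&=L+t-z-(j+1)T.\label{eq:inserted}
\end{align}

\textbf{Case 1 (NBU service):} A residual service time is stochastically at most a fresh one. So~\eqref{eq:gap} gives $G_k\lst T+X_1'+\cdots+X_{k-1}'$, whatever the value of $J$. Since $u_k\le D_k(h)$, inequality~\eqref{eq:inserted} with $j=0$ yields $p_k\le\P\{L>z\}$.

\textbf{Case 2 (general service):} The event $J=0$ contributes at most $\P\{L>z\}$, as in Case 1. Fix $1\le j<k$, condition on the old service times only, and write $u=u_k$. Let $\sigma_1<\sigma_2<\cdots$ be the times at which new packets enter service at node $j$. Each $\sigma_l$ is independent of the length of the service that it starts. For $y\ge0$, the probability that a new packet is in service there at time $u$ with residual greater than $y$ is therefore
\[
\E\sum_{l:\,\sigma_l\le u}\Fb_j(y+u-\sigma_l).
\]
At most $K_j-1+i$ services start at node $j$ during $(u-iT,u]$. Indeed, at most $K_j-1$ packets already in the network can start one, and at most $i$ more are generated. Thus the probability is at most
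\[
\min\Big\{1,\ K_j\Fb_j(y)+\sum_{i\ge1}\Fb_j(y+iT)\Big\}.
\]
This bound does not depend on the old service times. Let $\bar\rho$ be an independent variable, possibly infinite, with this tail. By~\eqref{eq:gap} and~\eqref{eq:inserted}, the event $J=j$ contributes at most
\begin{align*}
\P\{L+\bar\rho>z+T\}&\le K_j\P\{L+X_j'>z+T\}\\
&\quad+\E\min\Big\{1,\sum_{i\ge1}\Fb_j(z-L+iT)\Big\}.
\end{align*}
By Lemmas~\ref{lem:insert} and~\ref{lem:many}, this is at most $(K_j+2)\P\{L>z\}$. Summing over $j$ completes the proof.
\end{proof}

Substituting~\eqref{eq:chernoff} extends the Chernoff bound of~\cite{CAG} to finite buffers.
\begin{corollary}
For every $s>0$ with $\max_kM_k(s)<e^{sT}$,
\begin{align*}
V_B(d,T)\le{}&\Big(1+\sum_{k=1}^N\gamma_ke^{-s(B_k-k)T}\Big)\\
&\times e^{-s(d-T)}\prod_{k=1}^N\frac{M_k(s)}{1-M_k(s)e^{-sT}}.
\end{align*}
\end{corollary}

\subsection{The Distribution-Free Threshold}
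\begin{theorem}\label{thm:iff}
For a given $B$, the following are equivalent.
\begin{enumerate}
\item $B_k\ge k$ for every $k$.
\item There is a constant $C$ such that $V_B(d,T)\le C\,V_\infty(d,T)$ for all service distributions and all $d$ and $T$.
\item There is a constant $C$ such that $V_B^*(d)\le C\,V_\infty^*(d)$ for all service distributions and all $d$.
\end{enumerate}
Under 1), one may take $C=1+\sum_k\gamma_k$, and $C=N+1$ for NBU distributions. If 1) fails, then 3) fails already for identical links with the NBU tail $\Fb(x)=(1-x)^N$, $0\le x\le1$.
\end{theorem}
\begin{proof}
Since $V_\infty$ is non-increasing in $d$, Theorem~\ref{thm:transfer} shows that 1) implies 2) with the stated constants. Taking the infimum over $T$ gives 3). The last assertion is proved in Appendix~\ref{app:necessity}.
\end{proof}

\textbf{\textit{Remark 1:}} For $B_k=k$ the general constant is $O(N^4)$. No moment condition is needed, so heavy-tailed links are included.

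\section{Phase-Type Service Distributions}\label{sec:ph}
Theorem~\ref{thm:iff} protects against all service distributions at once. We now fix $N$, $B$ and phase-type service distributions, and let $d\to\infty$. In this section $c$ and $C$ denote positive constants that may depend on these fixed data, but not on $d$, $T$ or $t$.

A phase-type tail is asymptotic to a positive multiple of $x^{b_k-1}e^{-\lambda_kx}$, for some integer $b_k\ge1$ and some $\lambda_k>0$~\cite{BN}. For Erlang service these are the shape and the rate. Let $\lambda=\min_k\lambda_k$. Put $a_k=b_k$ if $\lambda_k=\lambda$, and $a_k=0$ otherwise. Define
\[
A\triangleq\sum_ka_k,\qquad a\triangleq\max_ka_k,\qquad
w_k\triangleq\sum_{i\le k:\ B_i\ge B_k}a_i,
\]
and
\begin{equation}\label{eq:beta}
\beta(B)\triangleq\max\Big\{a,\ \max_k\frac{w_k}{B_k}\Big\}.
\end{equation}
Nodes with a smaller buffer than node $k$ do not count in $w_k$. One long service at such a node cannot hold back enough old packets to fill node $k$.

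\begin{theorem}\label{thm:ph}
For phase-type service and all sufficiently large $d$,
\[
\frac{c}{(\ln d)^2}\le\frac{V_B^*(d)}{d^{A-1+\beta(B)}e^{-\lambda d}}\le C(\ln d)^A.
\]
The upper bound is attained by a period with $\lambda T=\beta(B)\ln d+O(1)$. The same bounds hold for $V_\infty^*$ with $a$ in place of $\beta(B)$, so
\[
V_B^*(d)/V_\infty^*(d)=d^{\,\beta(B)-a+o(1)}.
\]
If $w_k<aB_k$ for all $k$, then $\limsup_{d\to\infty}V_B^*(d)/V_\infty^*(d)\le1$.
\end{theorem}

We use three elementary properties. First, the form of the tails gives, for small $\delta>0$,
\begin{equation}\label{eq:mgf}
M_k(\lambda-\delta)\le C\delta^{-a_k}.
\end{equation}
If $a_k\ge1$, it also gives $\Fb_k(x)\le C\delta^{1-a_k}e^{-(\lambda-\delta)x}$ for all real $x$. Using this tail bound for one summand, and~\eqref{eq:mgf} for the others, saves a factor $\delta$ in a Chernoff bound. In particular,
\begin{equation}\label{eq:save}
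\P\{S>x\}\le C\delta^{1-A}e^{-(\lambda-\delta)x}.
\end{equation}
Second, if $a_k\ge1$, then $\Fb_k$ is at least a constant times the Erlang tail with shape $a_k$ and rate $\lambda$. Hence a fixed sum of independent service times whose $a_k$ add up to $m\ge1$ has tail at least $cx^{m-1}e^{-\lambda x}$ for $x\ge0$. Third,
\begin{equation}\label{eq:resid}
\Fb_k(x+y)\le C\,\Fb_k(x)\Fb_k(y),\qquad x,y\ge0.
\end{equation}
Indeed, each reachable phase is occupied at time $1$ with positive probability. The remaining time from that phase thus has tail at most $C\Fb_k(y+1)\le C\Fb_k(y)$.

\subsection{Upper Bound}
\begin{lemma}\label{lem:upper}
For all sufficiently large $d$ and $T$,
\begin{align*}
V_B(d,T)\le{}&V_\infty(d,T)+C\,T^Ad^{A-1}e^{-\lambda(d-T)}\\
&\qquad\times\sum_{k=1}^N\sum_{j=0}^{K_N}d^{\,w_k+aj}e^{-\lambda(B_k+j)T}.
\end{align*}
\end{lemma}
\begin{proof}
We bound $p_k$ in~\eqref{eq:decomp}. Let $m_0$ be the number of packets in nodes $1,\ldots,k$ just after time $g=(n-1)T<t-d$. They are all old, and no old packet is generated later. Let $g+\tau$ be the first time from $g$ on at which these nodes hold at most $B_k$ old packets. On $\mathcal E_k$ we have $m_0>B_k$ and $u_k\le g+\tau$. Put $s=\lambda-1/d$. By~\eqref{eq:gap}, \eqref{eq:resid} and~\eqref{eq:save},
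\begin{align}
p_k&\le C\,\P\{m_0>B_k,\ \tau+S>d-T\}\nonumber\\
&\le Cd^{A-1}e^{-\lambda(d-T)}\,\E[e^{s\tau};\,m_0>B_k].\label{eq:pk}
\end{align}

Suppose that $m_0=B_k+1+j$, where $0\le j\le K_N$. Consider only old packets in nodes $1,\ldots,k$, and divide $[g,g+\tau]$ into epochs at their service completions. There are finitely many possible sequences of occupancy vectors, and no vector repeats. Given the past at the start of an epoch, the residual service times are independent, with tails bounded by~\eqref{eq:resid}. If two or more nodes are busy, the epoch is no longer than the minimum of two residuals, so its moment generating function at $s$ is at most $C$. If only node $i$ is busy, that function is at most $Cd^{a_i}$.

In an epoch of the second kind, node $i$ holds all $m\ge B_k+1$ remaining packets, so $B_i\ge B_k$. Along these epochs $i$ is non-decreasing, $m$ is non-increasing, and the pairs $(i,m)$ are distinct. The first such epoch at each node contributes $a_i$ to the exponent of $d$, for a total of at most $w_k$. Every other one requires a decrease of $m$, so there are at most $j$ of them. Summing over the sequences,
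\[
\E[e^{s\tau}\mid m_0=B_k+1+j]\le Cd^{\,w_k+aj}.
\]

This value of $m_0$ also implies that a packet of index at most $n-1-B_k-j$ is present at time $g$. By comparison with infinite buffers, and by~\eqref{eq:chernoff} with parameter $\lambda-1/T$, its probability is at most
\[
\P\{L>(B_k+j)T\}\le CT^Ae^{-\lambda(B_k+j)T}.
\]
Substituting both bounds in~\eqref{eq:pk} proves the lemma.
\end{proof}

\subsection{Lower Bounds}
\begin{lemma}\label{lem:lower}
For all sufficiently large $d$, all $0<T\le\sqrt d$, and every $k$ with $w_k>0$,
\begin{align}
V_B(d,T)&\ge\frac{c\,d^{A-1+a}e^{-\lambda d}}{1+T},\label{eq:low1}\\
V_B(d,T)&\ge\frac{c\,d^{A-1+w_k}e^{-\lambda d}e^{-\lambda(B_k-1)T}}{(1+T)^2}.\label{eq:low2}
\end{align}
\end{lemma}
\begin{proof}
Uniformize the phase process of each node by an independent Poisson clock. Call a packet in service \emph{untouched} until the first ring of its service, and reveal its initial phase only at that ring. The remaining service time of an untouched packet has the full service distribution.

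A \emph{maneuver} is a unit time interval in which we prescribe a bounded sequence of rings and their outcomes, depending on the state at its start, and allow no other rings. Its conditional probability is at least $c$. A maneuver can complete the services of the packets present at its start in any feasible order. Samples admitted during the maneuver remain at node $1$ and receive no ring. In particular, one maneuver can clear the network of all packets present at its start.

Call $t$ \emph{favorable} if $[t-d-1,t-d)$ contains a sampling instant. Such times have density at least $1/(1+T)$. We consider large favorable $t$.

To prove~\eqref{eq:low1}, clear the network in the unit interval before that sampling instant. Node $1$ then has an untouched old packet, and the other nodes are empty. Choose $j$ with $a_j=a$. No new packet starts service at node $j$ before this packet has crossed nodes $1,\ldots,j$. After that, the first new services at nodes $j,\ldots,N$ are still needed. The total is a sum of independent service times with two terms from node $j$ and one from every other node. It exceeds $d+1$ with probability at least $cd^{A+a-1}e^{-\lambda d}$, which gives~\eqref{eq:low1}.

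To prove~\eqref{eq:low2}, put $b=B_k$. Let $i_1<\cdots<i_r$ be the nodes $i\le k$ with $B_i\ge b$ and $a_i>0$. Fix integers $y_1,\ldots,y_r\in[\frac d{4N},\frac d{2N}]$. We construct an event in three steps.

\textbf{Step 1 (collect $b+1$ old packets):} Let $T'=T\lceil1/T\rceil\in[1,T+1)$. Take sampling instants $s_0<\cdots<s_b$, spaced by $T'$, with $s_b\in[t-d-1,t-d)$. Clear the network during $[s_0-1,s_0]$, and allow no ring at node $i_1$ during $[s_0,s_0+1]$. If $i_1>1$, use in each $[s_l,s_l+1]$ a maneuver of the nodes before $i_1$ to bring their foremost packet to node $i_1$. Require that the first service at node $i_1$ is unfinished at time $s_b+1+y_1$. All this has probability at least $c\Fb_{i_1}(bT'+y_1)$. The first $b+1$ packets at node $i_1$ are then old, and all later nodes are empty. We call these packets the \emph{group}.

\textbf{Step 2 (delay the group):} For $l=2,\ldots,r$, use a maneuver to move the group to node $i_l$, leaving its first packet untouched there. Moving one packet at a time avoids any drop. Then require that node $i_l$ completes no service for a time $y_l$. Each repetition has probability at least $c\Fb_{i_l}(y_l)$. This step ends at time $f=s_b+r+y$, where $y=\sum_ly_l\le d/2$.

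\textbf{Step 3 (drop the other packets):} In one maneuver, move the group to node $k$ if it is not there already, so that node $k$ is full. Advance every other packet that was present at time $f$ until it is dropped. Then deliver the group.

No new packet has been delivered so far. Restrict $y_r$ so that $(f-1,f]$ contains a sampling instant. For each choice of the other $y_l$, this leaves at least $cd/(1+T)$ values. After Step 3 the next packet starts untouched from node $1$ at a time no earlier than $f+T-1$. Since $f\ge t-d+y$, the conditional probability that $\Delta(t)>d$ is at least
\[
\P\{S>d-y-T+1\}\ge cd^{A-1}e^{-\lambda(d-y-T)}.
\]
The three steps have probability at least $cd^{\,w_k-r}e^{-\lambda(bT+y)}$. Different vectors $(y_1,\ldots,y_r)$ give disjoint events, because they place the first departure of the group from some node $i_l$ in different unit intervals. Summing over the at least $cd^r/(1+T)$ vectors, and averaging over $t$, gives~\eqref{eq:low2}.
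\end{proof}

\subsection{Optimizing the Sampling Rate}
\begin{proof}[Proof of Theorem~\ref{thm:ph}]
Write $\beta=\beta(B)$. Take $s=\lambda-1/d$ and $\lambda T=\beta\ln d+C_0$. Since $\beta\ge a$, a large $C_0$ ensures $M_k(s)e^{-sT}\le\frac12$ for all $k$. We sum~\eqref{eq:union} with $x=d-T$, saving a factor $1/d$ in each term as in~\eqref{eq:save}. This gives
\[
V_\infty(d,T)\le Cd^{A-1}e^{-\lambda(d-T)}\le Cd^{A-1+\beta}e^{-\lambda d}.
\]
The double sum in Lemma~\ref{lem:upper} is bounded, because $w_k\le\beta B_k$ and $a\le\beta$. This proves the upper bound.

The right side of~\eqref{eq:base} is non-decreasing in $T$. Evaluate it at $\lambda T=\beta\ln d$, on the event $U>T-1$. We obtain $V_B(d,T)\ge cd^{A-1+\beta}e^{-\lambda d}/\ln d$ whenever $\lambda T\ge\beta\ln d$. For smaller $T$, use~\eqref{eq:low1} if $\beta=a$. Otherwise $\beta=w_k/B_k$ for some $k$, and we use~\eqref{eq:low2} together with
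\[
d^{\,w_k}e^{-\lambda(B_k-1)T}\ge d^{\,w_k-\beta(B_k-1)}=d^\beta.
\]
This proves the lower bound.

For infinite buffers, the bound on $V_\infty$ above and~\eqref{eq:base} apply with $\beta=a$. For fixed $v\ge1$, the path in~\eqref{eq:path} with $v$ extra services at a node with $a_j=a$ gives, for $T\le\sqrt d$,
\begin{equation}\label{eq:vsteps}
V_\infty(d,T)\ge\frac{c_v\,d^{A-1+av}e^{-\lambda d}e^{-\lambda(v-1)T}}{1+T}.
\end{equation}
The case $v=1$ replaces~\eqref{eq:low1} and proves the claim for $V_\infty^*$.

Finally, choose $T$ with $V_\infty(d,T)\le(1+1/d)V_\infty^*(d)$. Then $\lambda T\le(a+o(1))\ln d$ by~\eqref{eq:base}, and $\lambda T\ge(a-o(1))\ln d$ by~\eqref{eq:vsteps} with $v=2$. If $w_k\le aB_k-1$ for all $k$, the second term in Lemma~\ref{lem:upper} is at most $d^{A-2+a+o(1)}e^{-\lambda d}=o(V_\infty^*(d))$.
\end{proof}

\section{Application Examples: Buffer Allocation}\label{sec:examples}
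Call $B$ \emph{adequate} if $\beta(B)=a$. By Theorem~\ref{thm:ph}, an adequate vector loses at most a power of $\ln d$ against infinite buffers. Every other vector loses a positive power of $d$.

\begin{corollary}\label{cor:stair}
Suppose that all links have the same phase-type distribution. Then $B$ is adequate if and only if
\begin{equation}\label{eq:cond}
\#\{i\le k:\ B_i\ge B_k\}\le B_k\quad\text{for every }k.
\end{equation}
The unique adequate vector with the smallest total consists of the first $N$ terms of
\[
1,\ 2,2,\ 3,3,3,\ 4,4,4,4,\ \ldots
\]
Its total is $(\frac{2\sqrt2}3+o(1))N^{3/2}$. With one more place at every hop, $\limsup_{d\to\infty}V_B^*(d)/V_\infty^*(d)\le1$. Equal buffers are adequate if and only if each has at least $N$ places.
\end{corollary}
\begin{proof}
All $a_i$ equal $a$, so~\eqref{eq:beta} gives~\eqref{eq:cond}. Applying~\eqref{eq:cond} at the last occurrence of a value $v$ shows that $v$ occurs at most $v$ times. Hence any adequate vector, when sorted, is at least the displayed sequence in every coordinate. That sequence satisfies~\eqref{eq:cond}, so it is minimal.

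In a minimal vector, each value $v$ below the largest occurs exactly $v$ times. By~\eqref{eq:cond}, no larger entry precedes its last occurrence. The vector is therefore non-decreasing, which gives uniqueness. The $k$th term is $\sqrt{2k}+O(1)$, which gives the total. Adding one to every entry makes all inequalities in~\eqref{eq:cond} strict, so the last part of Theorem~\ref{thm:ph} applies. For equal buffers, the left side of~\eqref{eq:cond} is $k$.
\end{proof}

\begin{table}[t]
\centering
\caption{Identical exponential links: $V_B^*(d)/V_\infty^*(d)=d^{\,\beta(B)-1+o(1)}$}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$N$&$B$&$\beta(B)-1$\\\hline
1&$(1)$&$0$\\
2&$(1,1)$&$1$\\
2&$(1,2)$&$0$\\
3&$(1,1,1)$&$2$\\
3&$(1,2,2)$&$0$\\
3&$(2,2,2)$&$1/2$\\
3&$(2,2,1)$&$2$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists examples with identical exponential links. Unit buffers have $\beta=N$ and lose a factor $d^{N-1+o(1)}$. This agrees with the contrast between one and two hops seen in~\cite{CAG}, and proves, for large $d$, that each further hop makes it worse. On two hops, one more place at the second node removes the polynomial loss.

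On three hops, enlarging the first buffer of $(1,2,2)$ multiplies the minimum violation probability by $d^{1/2+o(1)}$. Reversing the vector multiplies it by $d^{2+o(1)}$. In contrast, if one link has a strictly smaller decay rate $\lambda_k$ than all the others, then $w_k\le a$ for every $k$, and every $B$ is adequate.

\textbf{\textit{Remark 2:}} The proofs of~\eqref{eq:base} and~\eqref{eq:low1} do not depend on whether a full node discards the arriving packet or a waiting one. They therefore apply to the non-preemptive LGFS policy with unit buffers, the benchmark in~\cite{CAG}. Its minimum violation probability is thus at least $cd^{A-1+a}e^{-\lambda d}/\ln d$. For phase-type service, FCFS with an adequate vector is within a power of $\ln d$ of that benchmark, without replacing any stored packet.

\section{Conclusion and Future Work}\label{sec:conclusion}
We have determined how much buffer a periodically sampled FCFS tandem needs to retain its infinite-buffer AoI guarantee. Uniformly over service distributions, hop $k$ needs exactly $k$ places. For fixed phase-type distributions and large age limits, the polynomial cost of any buffer vector is given by~\eqref{eq:beta}. For identical such links, the smallest adequate allocation gives hop $k$ about $\sqrt{2k}$ places.

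We do not know whether the factor $N+1$ in Theorem~\ref{thm:iff} can be replaced by an absolute constant. Theorem~\ref{thm:ph} leaves the power of $\ln d$ undetermined, and its constants are not uniform in $N$. Random sampling times, cross traffic and admission rules that read time stamps also remain to be studied.

\appendix
\subsection{Proof of Lemma~\ref{lem:many}}\label{app:many}
Fix positive integers $m$ and $I$, and put $n=m+I$. For $1\le v\le n$, the event
\[
\mathcal A_v=\{D_j(v-1)+X_j^v+W_n(v)>x+nT\}
\]
implies $L_n>x$. Given all service times at the other nodes and $X_j^0,\ldots,X_j^{v-1}$, its probability is
\[
q_v=\Fb_j\big(x+nT-D_j(v-1)-W_n(v)\big).
\]
Let $\nu$ be the first $v$ for which $\mathcal A_v$ occurs, with $\nu=\infty$ if there is none. Then $\E\sum_{v\le\min(\nu,n)}q_v=\P\{\nu<\infty\}$. Separating the cases $\nu<\infty$ and $\nu=\infty$ gives
\begin{equation}\label{eq:hazard}
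\E\min\Big\{1,\sum_{v=1}^nq_v\Big\}\le2\P\{\nu<\infty\}\le2\P\{L>x\}.
\end{equation}

For $1\le i\le I$, define
\[
L^{(i)}=\max_{0\le b\le n-i}\{D_j(b)+W_n(b+i)\}-(n-i)T,
\]
and let $b(i)$ be a maximizer. Shifting the packet indices at the nodes after $j$ shows that $L^{(i)}$ has the law of $L_{n-i}$. Thus $L_m\lst L^{(i)}$.

The sequence $D_j(\cdot)$ is increasing and $W_n(\cdot)$ is decreasing. Hence each of the $i$ indices $v\in\{b(i)+1,\ldots,b(i)+i\}$ satisfies $q_v\ge\Fb_j(x-L^{(i)}+iT)$. For $i=1,\ldots,I$ in turn, we can select one of them that has not been selected before. Therefore
\[
\sum_{v=1}^nq_v\ge\sum_{i=1}^I\Fb_j(x-L^{(i)}+iT).
\]
Among bounded random variables with given marginals, the comonotone coupling maximizes the expectation of every convex function of the sum~\cite{MN}. It therefore minimizes the expectation of the concave function $\min\{1,\cdot\}$. Each summand above is non-decreasing in $L^{(i)}$, so the left side of~\eqref{eq:hazard} is at least
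\[
\E\min\Big\{1,\sum_{i=1}^I\Fb_j(x-L_m+iT)\Big\}.
\]
The lemma follows by monotone convergence as $m,I\to\infty$, since $\Fb_j$ is right-continuous.

\subsection{Proof of Necessity in Theorem~\ref{thm:iff}}\label{app:necessity}
Let $k$ be the first index with $B_k<k$. Then $2\le k\le N$, and $B_i\ge i$ for $i<k$. Let every link have tail $(1-x)^N$ on $[0,1]$, and put $d=N+1-\varepsilon$ for small $\varepsilon>0$. We show that
\begin{equation}\label{eq:goal}
V_\infty^*(d)\le C\varepsilon^{N^2+N},\qquad V_B^*(d)\ge c\,\varepsilon^{N^2+N-1},
\end{equation}
where $c$ and $C$ depend only on $N$ and $B$.

For the first bound, take $T=1-\varepsilon$, so that $V_\infty(d,T)\le\P\{L>N\}$. The term $v=0$ in~\eqref{eq:union} vanishes. For $s=1/\varepsilon$, we have $M_i(s)\le e^sN!\,\varepsilon^N$ and $M_i(s)e^{-sT}\le eN!\,\varepsilon^N$. The remaining terms therefore add up to at most
\[
(N!\,\varepsilon^N)^N\big[(1-eN!\,\varepsilon^N)^{-N}-1\big]\le C\varepsilon^{N^2+N}.
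\]

For the second bound, we consider three ranges of $T$. Put $\eta=1/(8N(N+2)K_N)$.

\textbf{Case 1 ($T\ge1-\varepsilon/2$):} It suffices to evaluate~\eqref{eq:base} at $T=1-\varepsilon/2$. We have $S+U>d$ if $U>1-3\varepsilon/4$ and each of the $N$ service times exceeds $1-\varepsilon/(4N)$. Hence $V_B(d,T)\ge c\varepsilon^{N^2+1}$, which is enough because $N\ge2$.

\textbf{Case 2 ($T\le1-\frac1{4N}$):} After any given time, node $1$ starts a service within two time units, say at time $\sigma$. Since $B_1\ge1$, the next packet that it serves is generated by time $\sigma+T$. Call packets generated after $\sigma+T$ \emph{late}.

Require that the three successive services at node $1$ starting from $\sigma$ exceed $1-\eta$. Require the same of the first service of a late packet at each other node. This has probability $\eta^{N(N+2)}$. No late packet is then delivered before $\sigma+(N+2)(1-\eta)$. So AoI exceeds $N+1$ between $\sigma+T+N+1$ and that time, an interval of length at least $1/(8N)$. Every time window of length $N+4$ thus has expected violation time at least $c$, and $V_B(d,T)\ge c$.

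\textbf{Case 3 ($1-\frac1{4N}<T<1-\varepsilon/2$):} A packet spends at most $K_N$ time units in the network. Suppose that $2K_N+2$ consecutive packets have all their service times below $\eta$. When the last of them is generated, the packets that preceded them have left, and the remaining work is at most $K_NN\eta<T$. The next packet therefore finds the network empty. Give that packet index $0$, and measure time from its generation. Require further that
\begin{itemize}
\item packet $0$ has service times above $1-\varepsilon/4$ at nodes $1,\ldots,k$;
\item packets $1,\ldots,k-1$ have all service times below $\eta$;
\item packet $k$ has service times below $\varepsilon/4$ at nodes $1,\ldots,k-1$;
\item at each node, the first service of a packet with index above $k$ exceeds $1-1/(4N)$.
\end{itemize}
All these requirements together have probability at least $c\varepsilon^{Nk+k-1}\ge c\varepsilon^{N^2+N-1}$.

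By~\eqref{eq:path}, any packet $h\le k-1$ that is served at node $i$ leaves it by time $\max\{i,hT\}+\frac14$. For $i<k$, this is less than $(h+i+1)T$. Since $B_i\ge i$, none of the packets $0,\ldots,k$ is dropped before node $k$. Moreover, packets $0,\ldots,k-1$ reach node $k$ by time $k-\frac34<kT$.

Packet $k$ therefore does not wait, and reaches node $k$ before $kT+k\varepsilon/4<k(1-\varepsilon/4)$. At that time packet $0$ is still in service there, and $k\ge B_k+1$ packets have arrived earlier. So packet $k$ is dropped.

No later packet is delivered before $(k+1)T+N-\frac14$. Hence AoI exceeds $N+1$ between $(k-1)T+N+1$ and that time, an interval of length $2T-\frac54\ge\frac12$. The construction can start at any sampling instant and has bounded duration. Thus $V_B(d,T)\ge c\varepsilon^{N^2+N-1}$.

This proves~\eqref{eq:goal}. Letting $\varepsilon\to0$ shows that no constant satisfies 3).

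\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{CAG} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals,'' \emph{IEEE Trans. Commun.}, vol. 69, 2021; arXiv:1910.09949.
\bibitem{Costa} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, 2016.
\bibitem{Inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, 2019.
\bibitem{CAG2} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds,'' arXiv:1905.04068, 2019.
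\bibitem{GGC} ``A recursive characterization of age of information in G/G/1/C queues,'' arXiv:2612.28057, 2026.
\bibitem{Lin} K.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, ``Scheduling for periodic multi-source systems with peak-age violation guarantees,'' arXiv:2308.05445, 2023.
\bibitem{Bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``The age of information in multihop networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 27, no. 3, 2019.
\bibitem{Yates} R. D. Yates, ``Age of information in a network of preemptive servers,'' arXiv:1803.07993, 2018.
\bibitem{Kam} C. Kam, J. P. Molnar, and S. Kompella, ``Age of information for queues in tandem,'' in \emph{Proc. IEEE MILCOM}, 2018.
\bibitem{Sinha} A. Sinha, S. Singhvi, P. D. Mankar, and H. S. Dhillon, ``Peak age of information under tandem of queues,'' arXiv:2405.02705, 2024.
\bibitem{Doncel} J. Doncel and M. Assaad, ``Age of information of Jackson networks with finite buffer size,'' \emph{IEEE Wireless Commun. Lett.}, 2021.
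\bibitem{MS} P. Mom\v{c}ilovi\'c and M. S. Squillante, ``Linear loss networks,'' \emph{Queueing Syst.}, 2011.
\bibitem{GW} P. W. Glynn and W. Whitt, ``Departures from many queues in series,'' \emph{Ann. Appl. Probab.}, vol. 1, no. 4, 1991.
\bibitem{Slepian} D. Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol. 41, no. 2, 1962.
\bibitem{KW} S. Kwapie\'n and W. A. Woyczy\'nski, \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser, 1992.
\bibitem{MN} I. Meilijson and A. N\'adas, ``Convex majorization with an application to the length of critical paths,'' \emph{J. Appl. Probab.}, vol. 16, no. 3, 1979.
\bibitem{BN} M. Bladt and B. F. Nielsen, \emph{Matrix-Exponential Distributions in Applied Probability}. Springer, 2017.
\end{thebibliography}
\end{document}
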